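\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\col}{\operatorname{col}}

\title{Valid $t$-Ratios with Several Endogenous Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak instruments distort the $t$-ratio of two-stage least squares. The known corrections, such as the $tF$ critical values and the rule $F>104.7$, were derived for one endogenous regressor. We show how to test a single coefficient when there are several, any or all of which may be weakly instrumented. In the homoskedastic model with $p$ endogenous regressors and $K$ instruments, let the critical value be any nonincreasing function of the smallest first-stage eigenvalue. Then the $t$-test has exactly the size it has in the model with one regressor and $K-p+1$ instruments. In particular, the $tF$ table applies to every coefficient of every just-identified model. The proof compares the saturated model with a randomly chosen nested one. We also treat joint hypotheses and finite samples, derive a valid pretest for size distortion, and show that the conditional $F$ statistic cannot replace the smallest eigenvalue.
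\end{abstract}

\noindent\textbf{Keywords:} Instrumental Variables $\cdot$ Weak Instruments $\cdot$ Nested Models $\cdot$ Cauchy Interlacing $\cdot$ Cragg--Donald Statistic $\cdot$ Subvector Inference

\section{Introduction}
An instrumental variables study usually reports an estimate, a standard error and a first-stage statistic. For one endogenous regressor and one instrument, Lee, McCrary, Moreira and Porter \cite{LMMP} showed how to turn these three numbers into a valid test. Many studies, however, have two treatments, or a treatment and an interaction, and then ask about one coefficient at a time. The other coefficients become nuisance parameters that may not be consistently estimable, and their errors enter both the numerator and the denominator of the $t$-ratio. To our knowledge, the critical values that this situation requires have remained unknown.

We find them with an idea from Barr, Shaw and Sobel \cite{BSS}. They observe that the Gram matrix of a nested regression is a principal submatrix of the saturated one. By interlacing, the saturated model has the lower minimum eigenvalue and the greater variance. Both facts make a weak-instrument test more cautious: the first raises the critical value and the second shrinks the $t$-ratio. The difficulty is that dropping regressors normally changes the estimate as well. We construct a nested model for which the suitably scaled estimate does not change, and whose distribution is explicit.

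\subsection{The Size of a $t$-Test}
The \textsc{size} of a test is the supremum of its rejection probability under the null hypothesis, over all instrument strengths and all degrees of endogeneity. Let $G$ be $K$ times the \textsc{Cragg--Donald statistic} \cite{CD}. We consider tests that reject when $t^2>c(G)$, with $c$ nonincreasing.

Theorem \ref{main} gives the exact size of every such test, and of every Wald test of $q$ linear restrictions. It is a supremum over one scalar, and it depends on $K$ and $p$ only through $K-p$. For example, with two endogenous regressors and two instruments, the $104.7$ rule of \cite{LMMP} becomes the requirement that the Cragg--Donald statistic exceed $52.35$. Theorem \ref{pretest} treats the companion question of how large $G$ must be to certify that the uncorrected test has a tolerable rejection rate.

\section{The Specification of an Instrumental Variables Model}
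Consider $\mathbf y=\mathbf X\beta+\mathbf u$ and $\mathbf X=\mathbf Z\Pi+\mathbf V$, with $p$ endogenous regressors, $K\ge p$ instruments and homoskedastic errors. Exogenous controls have been partialled out. We work in the weak-instrument limit of Staiger and Stock \cite{SS}, which is exact for normal errors with known reduced-form covariance. After projecting on the instruments and standardizing, we are left with
\[
X=M+V\in\R^{K\times p},\qquad u\in\R^K .
\]
The rows of $(u,V)$ are independent, centered and normal, with covariance
\[
\begin{bmatrix}1&\rho^T\\ \rho&I_p\end{bmatrix},\qquad \|\rho\|<1 .
\]
The matrix $M$ describes instrument strength and is arbitrary. The vector $\rho$ describes endogeneity.

Several approaches to this model are in use. Stock and Yogo \cite{SY} tabulate first-stage thresholds for the size of the joint Wald test when $p\le2$. For $p=2$ their table rests on simulation and on a conjectured worst case. Sanderson and Windmeijer \cite{SW}, whose work is closest to ours, reduce the problem to one regressor and $K-p+1$ instruments under the assumption that only one direction is weak. We show that their limit is the worst case among all $M$. The results of \cite{LMMP} and of Angrist and Koles\'ar \cite{AK} concern $K=p=1$. Ganics, Inoue and Rossi \cite{GIR} give confidence intervals for bias and size distortion, and Lewis and Mertens \cite{LM} give a heteroskedasticity-robust pretest based on bias.

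One can also abandon the $t$-ratio for the subvector Anderson--Rubin test \cite{GKMC,HW}, at the price of $K-p$ extra degrees of freedom. From that literature we borrow two devices: the conditioning statistic of Moreira \cite{Moreira}, and the use in \cite{GKMC} of a random trial vector that annihilates the nuisance rows.

\textsc{Estimation}. The error of two-stage least squares and the estimated error variance are
\[
b=(X^TX)^{-1}X^Tu,\qquad \widehat\sigma^2=1-2\rho^Tb+\|b\|^2 .
\]
A true hypothesis with $q$ restrictions is described by a $p\times q$ matrix $A$ of rank $q$. Its \textsc{Wald statistic} $W$ and the first-stage statistic $G$ are given by
\[
W=\frac{Q}{\widehat\sigma^2},\qquad Q=(A^Tb)^T\big[A^T(X^TX)^{-1}A\big]^{-1}(A^Tb),\qquad G=\lambda_{\min}(X^TX).
\]
For $q=1$ we have $W=t^2$. For $p=1$, $G/K$ is the first-stage $F$ statistic. Throughout,
\[
d=K-p+1 .
\]

\subsection{Model Nesting}
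The \textit{saturated model} lets the coefficient vector range over $\R^p$. A \textit{nested model} confines it to a subspace. In an orthonormal basis adapted to that subspace, this is the same as deleting columns of $X$. Our subspace will depend on unobserved quantities. It appears only in the proofs, and the user of the test never computes it.

\section{Variance and Strength in Nested Models}
We use the comparison of \cite{BSS} in two forms. The first concerns the strength of the first stage; see \cite{HJ} for a proof.

\begin{theorem}[Cauchy interlacing]
Let a real symmetric $p\times p$ matrix have eigenvalues $\lambda_1\le\dots\le\lambda_p$, and let a principal $m\times m$ submatrix have eigenvalues $\lambda_1^*\le\dots\le\lambda_m^*$. Then $\lambda_i\le\lambda_i^*\le\lambda_{i+p-m}$ for $i\le m$. $\square$
\end{theorem}

For the nested model spanned by one vector $\delta\ne0$, this reads
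\begin{equation}\label{strength}
G\le \|X\delta\|^2/\|\delta\|^2 .
\end{equation}
The second form says that the saturated model has the greater variance, and hence the smaller Wald numerator.

\begin{claim}\label{variance}
If $A^T\delta=A^Tb$, then $Q\le\|X\delta\|^2$.
\end{claim}

Indeed, put $\delta_0=(X^TX)^{-1}A[A^T(X^TX)^{-1}A]^{-1}A^Tb$. Then $\|X\delta_0\|^2=Q$ and $A^T(\delta-\delta_0)=0$. The latter makes $X(\delta-\delta_0)$ orthogonal to $X\delta_0$, and the claim follows. $\square$

\subsection{The reference model}
\begin{definition}
Let $z\sim\mathcal N(0,1)$, $w\sim\chi^2_{q-1}$ and $s\sim\chi^2_{d-1}$ be independent, where $\chi_0^2=0$. For $0<\mu<\infty$ put $f=\mu+z$. The \textsc{reference pair} is
\begin{equation}\label{ref}
F_\mu=f^2+s,\qquad W_\mu=\frac{wF_\mu^2+(zf+s)^2F_\mu}{\mu^2f^2}.
\end{equation}
Its limit as $\mu\to\infty$ is $F_\infty=\infty$, $W_\infty=z^2+w$.
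\end{definition}

Thus $F_\mu$ has the noncentral distribution $\chi_d^2(\mu^2)$. For $q=1$ this is the model with one perfectly endogenous regressor at which \cite{SY} and \cite{LMMP} calibrate their tables. Since $\mu f=F_\mu-(zf+s)$, we may also write
\begin{equation}\label{ref2}
W_\mu=\frac{w+x^2}{(1-x/\sqrt{F_\mu})^2},\qquad x=\frac{zf+s}{\sqrt{F_\mu}} .
\end{equation}

\section{Comparing the saturated and nested tests}\label{compare}
Put $T=X-u\rho^T$. This matrix is independent of $u$ and has rank $p$ almost surely. Let $P$ be the projection on its column space $\col(T)$, and set
\[
\pi=T(T^TT)^{-1}\rho,\qquad C=T(T^TT)^{-1}A .
\]
For every $\delta\in\R^p$ we then have
\begin{equation}\label{dictionary}
\rho^T\delta=\pi^TT\delta,\qquad A^T\delta=C^TT\delta,\qquad X\delta=T\delta+u\,\rho^T\delta .
\end{equation}

Split $u=u_1+u_2+u_3$ orthogonally, with $u_1\in\col(C)$, with $u_2$ in the orthogonal complement of $\col(C)$ inside $\col(T)$, and with $u_3\perp\col(T)$. These spaces have dimensions $q$, $p-q$ and $d-1$. Let $\pi_1$ be the projection of $\pi$ on $\col(C)$, and define
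\begin{equation}\label{mu}
\tilde\pi=\frac{\pi_1}{1+\pi^Tu_2},\qquad \mu=\frac1{\|\tilde\pi\|}\in(0,\infty].
\end{equation}
The numbers $1+\pi^Tu_2$ and $1+\pi^Tu=(1+\pi^Tu_2)(1+\tilde\pi^Tu_1)$ are nonzero almost surely.

Let $e=\mu\tilde\pi$. If $\pi_1=0$, let $e$ be any unit vector of $\col(C)$ determined by $T$. Write
\[
u_1=ze+v\ \text{ with } v\perp e,\qquad w=\|v\|^2,\qquad s=\|u_3\|^2 .
\]
Given $(T,u_2)$, both $\mu$ and $e$ are fixed, while $u_1$ and $u_3$ are independent standard normal vectors in their spaces. Hence $(z,w,s)$ has the distribution required in (\ref{ref}) and is independent of $\mu$. We use these variables to form $(W_\mu,F_\mu)$.

The first step is to compute the tested part of the estimate.

\begin{claim}\label{estimate}
The number $\gamma=1-\rho^Tb$ is nonzero almost surely, and
\[
A^Tb=\gamma\,C^Tg_0,\qquad\text{where}\quad g_0=u_1+\frac{s\,\tilde\pi}{1+\tilde\pi^Tu_1}.
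\]
\end{claim}

To see this, put $h=Tb$, so that $u-Xb=\gamma u-h$. Since $X^T=T^T(I+\pi u^T)$, the normal equations $X^T(u-Xb)=0$ say that
\[
h=\gamma Pu+a\pi,\qquad a=u^T(\gamma u-h).
\]
Substituting the first equation in the second gives $a(1+\pi^Tu)=\gamma s$. Therefore
\[
h=\gamma\Big(Pu+\frac{s\,\pi}{1+\pi^Tu}\Big).
\]
If $\gamma$ were zero, then $h=0$, so $b=0$ and $\gamma=1$, which is a contradiction. The projection of $h$ on $\col(C)$ is $\gamma g_0$, and $A^Tb=C^Th$. $\square$

The second step is to choose the nested model. It consists of the coefficient vectors
\[
\delta(g)=(T^TT)^{-1}T^T\big(g-u_2\,\tilde\pi^Tg\big),\qquad g\in\col(C).
\]
They are chosen so that their fitted values have no component in the $p-q$ nuisance directions.

\begin{claim}\label{nested}
For every $g\in\col(C)$,
\[
A^T\delta(g)=C^Tg,\qquad \rho^T\delta(g)=\tilde\pi^Tg,\qquad X\delta(g)=g+(u_1+u_3)\,\tilde\pi^Tg .
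\]
\end{claim}

We have $T\delta(g)=g-u_2\tilde\pi^Tg$, and we apply (\ref{dictionary}). The first identity holds because $C^Tu_2=0$. For the second, $\pi^Tg=(1+\pi^Tu_2)\tilde\pi^Tg$, so $\pi^TT\delta(g)=\tilde\pi^Tg$. The third follows from the second. $\square$

We can now compare the two tests. Since $\|b\|^2\ge(\rho^Tb)^2$, we have $\widehat\sigma^2\ge\gamma^2$. By Claims \ref{estimate} and \ref{nested}, the vector $\gamma\delta(g_0)$ satisfies the hypothesis of Claim \ref{variance}. Thus
\begin{equation}\label{waldbound}
W\le Q/\gamma^2\le\|X\delta(g_0)\|^2 .
\end{equation}
If $\mu=\infty$, the right side is $\|u_1\|^2=W_\infty$. Otherwise put $\omega=\tilde\pi^Tg_0=(zf+s)/(\mu f)$. Then $g_0=v+\mu\omega e$ and $1+\omega=F_\mu/(\mu f)$, so
\[
X\delta(g_0)=(1+\omega)v+\omega(fe+u_3),\qquad \|X\delta(g_0)\|^2=(1+\omega)^2w+\omega^2F_\mu=W_\mu .
\]

For the first stage, suppose $\mu<\infty$ and take $\delta_1=\delta(\mu e-v)$. Claim \ref{nested} gives
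\begin{equation}\label{delta1}
\rho^T\delta_1=1,\qquad X\delta_1=fe+u_3,\qquad \|X\delta_1\|^2=F_\mu .
\end{equation}
The first equation forces $\|\delta_1\|\ge1$, so $G\le F_\mu$ by (\ref{strength}). This bound is trivial for $\mu=\infty$.

It remains to check that the two bounds can be approached together.

\begin{claim}\label{sharp}
For every $A$ and every fixed $0<\mu<\infty$, there is a sequence of parameters $(M,\rho)$ along which $(W,G)\to(W_\mu,F_\mu)$ almost surely, on a common probability space.
\end{claim}

Rotate the coefficient space so that $\col(A)$ is spanned by the first $q$ coordinate vectors. Let $M$ have diagonal $(\mu,L,\dots,L)$ and zeros elsewhere. Let $\rho=(\rho_1,0,\dots,0)^T$ and $u=\rho_1V_1+\sqrt{1-\rho_1^2}\,u'$, where $V_1$ is the first column of $V$ and $u'$ is an independent standard normal vector. Send $L\to\infty$ and $\rho_1\to1$.

After dividing its last $p-1$ columns by $L$, the matrix $X$ tends to $[\mu e_1+V_1,e_2,\dots,e_p]$, where the $e_i$ are coordinate vectors. Put
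\[
z=V_{11},\qquad w=\sum_{i=2}^qV_{i1}^2,\qquad s=\sum_{i>p}V_{i1}^2 .
\]
Then $(X^TX)^{-1}\to\operatorname{diag}(1/F_\mu,0,\dots,0)$, so $G\to F_\mu$. Also $b\to((zf+s)/F_\mu,0,\dots,0)^T$, so $\widehat\sigma^2\to(\mu f/F_\mu)^2$. Finally, $Q$ is the loss in explained sum of squares when the first $q$ columns are dropped from the regression of $u$ on $X$. Hence $Q\to w+(zf+s)^2/F_\mu$, and $W\to W_\mu$. $\square$

Now let $c:[0,\infty)\to[0,\infty]$ be nonincreasing, and put $c(\infty)=\inf c$. If $W>c(G)$, then $W_\mu>c(F_\mu)$. Conditioning on the random $\mu$ bounds the rejection probability by the supremum of $\Pb(W_\mu>c(F_\mu))$ over fixed $\mu\in(0,\infty]$. By Fatou's lemma, the value $\mu=\infty$ can be omitted. Conversely, $c$ is almost surely continuous at $F_\mu$, so Claim \ref{sharp} and Fatou's lemma show that the size is at least $\Pb(W_\mu>c(F_\mu))$ for each finite $\mu$. We have established our main result.

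\begin{theorem}\label{main}
Let $1\le q\le p\le K$. For all $M$, $\rho$ and $A$, there is a random $\mu\in(0,\infty]$, independent of $(z,w,s)$, such that almost surely
\[
W\le W_\mu\qquad\text{and}\qquad G\le F_\mu .
\]
For every nonincreasing $c$ and every $A$,
\[
\sup_{M,\rho}\Pb\big(W>c(G)\big)=\sup_{0<\mu<\infty}\Pb\big(W_\mu>c(F_\mu)\big).
\]
The right side depends only on $c$, $q$ and $K-p$. In particular, the $t$-test for any coefficient, or any linear combination of coefficients, has the same size as in the model with one endogenous regressor and $K-p+1$ instruments. $\square$
\end{theorem}

\section{Critical Values}
Suppose first that $K=p$ and $q=1$. The five percent $tF$ function of \cite{LMMP} is nonincreasing. It is infinite up to $F=1.96^2$, finite beyond, and equal to $1.96^2$ from $F\approx104.7$ on. By Theorem \ref{main}, evaluating it at $G$ gives a test with exactly the size of the original, whatever the value of $p$. The same holds for the rule that rejects when $|t|>1.96$ and $G>104.7$. The confidence interval is the estimate plus or minus $\sqrt{c(G)}$ standard errors.

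For other $q$ and $d$, a proposed $c$ can be calibrated by a search over the scalar $\mu$. There is always a valid choice that costs nothing in the strong-instrument limit.

\begin{claim}
Let $0<\alpha<1$, let $k^2$ be the $1-\alpha$ quantile of $\chi_q^2$, and put $h(F)=k+4d/\sqrt F$. There is $F_0=F_0(\alpha,q,d)$ such that
\[
c(F)=\infty\ \ (F\le F_0),\qquad c(F)=\frac{h(F)^2}{(1-h(F)/\sqrt F)^2}\ \ (F>F_0)
\]
gives size at most $\alpha$. Moreover $c(F)\to k^2$ as $F\to\infty$.
\end{claim}

Let $\zeta=\sqrt{z^2+w}$. Its distribution function $J$ is Lipschitz, and $J'(k)>0$. Consider the event $E_\mu=\{\zeta+2s/\mu\le k+2d/\mu\}$. By dominated convergence,
\[
\mu\big(\Pb(E_\mu)-(1-\alpha)\big)\to J'(k)\,\E(2d-2s)=2J'(k)>0 .
\]
So there is $\mu_0$ such that, for $\mu\ge\mu_0$, we have $\Pb(E_\mu)\ge1-\alpha$ and $\mu/2\le\sqrt{F_\mu}\le2\mu$ on $E_\mu$. On that event,
\[
\sqrt{w+x^2}\le\zeta+s/\sqrt{F_\mu}\le h(F_\mu).
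\]
Choose $F_0$ with $h(F_0)<\sqrt{F_0}$ and $\Pb(F_{\mu_0}>F_0)\le\alpha$. Then $c$ is nonincreasing. For $\mu\ge\mu_0$, formula (\ref{ref2}) gives $W_\mu\le c(F_\mu)$ on $E_\mu$. For $\mu<\mu_0$, rejection requires $F_\mu>F_0$, which has probability at most $\alpha$. Theorem \ref{main} finishes the argument. $\square$

\subsection{Finite Samples}
The comparison survives estimation of the covariance. Take $n$ observations with fixed instruments and normal errors, and suppose $\nu=n-K\ge\max(3,p)$. The part of the sample orthogonal to the instruments supplies $\nu$ further rows $(u_0,X_0)$, independent of $(u,X)$ and distributed like the rows of $(u,V)$. The statistics computed in practice are
\[
\widehat W=\frac{(n-p)\,Q}{\|u-Xb\|^2+\|u_0-X_0b\|^2},\qquad \widehat G=\nu\min_{\delta\ne0}\frac{\|X\delta\|^2}{\|X_0\delta\|^2}.
\]

\begin{claim}
There is $\xi\sim\chi^2_{\nu-2}$, independent of $(\mu,z,w,s)$, with $\widehat W\le(n-p)W_\mu/\xi$ and $\widehat G\le\nu F_\mu/\xi$.
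\end{claim}

Put $T_0=X_0-u_0\rho^T$. Then $u_0-X_0b=\gamma u_0-T_0b$, and $X_0\delta_1=u_0+T_0\delta_1$ by (\ref{delta1}). Given $(u,T,T_0)$, choose a subspace of dimension $\nu-2$ orthogonal to $T_0b$ and, when $\mu<\infty$, to $T_0\delta_1$. Let $\xi$ be the squared length of the projection of $u_0$ on it. Since $u_0$ is independent of $(u,T,T_0)$, the variable $\xi$ has the stated law and independence. We have $\|u_0-X_0b\|^2\ge\gamma^2\xi$ and $\|X_0\delta_1\|^2\ge\xi$. Now use (\ref{waldbound}) and (\ref{delta1}). $\square$

The finite-sample size is therefore also bounded by a supremum over one scalar.

\subsection{A Pretest for Size Distortion}
Let $\kappa$ be the $1-\alpha$ quantile of $\chi^2_q$, and fix a tolerance $r\in(\alpha,1)$. Following \cite{SY}, call $M$ \textsc{weak} if $\Pb(W>\kappa)>r$ for some $\rho$ and some $A$ of rank $q$. We seek a threshold that $G$ rarely exceeds when $M$ is weak. Theorem \ref{main} alone does not provide one, because its $\mu$ is random. We will replace $\mu^2$ by a constant.

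For a $K\times(p-1)$ matrix $S$ of full rank, let $P_S^\perp$ be the projection on $\col(S)^\perp$. It has rank $d$. Partition $M=[M_1,M_2]$ and $X=[X_1,X_2]$ after the first column, and define $\ell_0\ge0$ by
\[
e^{-\ell_0/2}=\E\exp\big(-\|P^\perp_{X_2}M_1\|^2/2\big).
\]

\begin{claim}\label{laplace}
Suppose $\rho\ne0$, and rotate the coefficient space so that $\rho$ lies along the first axis. Then the variable $\mu$ of (\ref{mu}) satisfies $\E e^{-\mu^2/2}\le e^{-\ell_0/2}$.
\end{claim}

For $y\sim\mathcal N(m,\sigma^2I_j)$ and $a>0$, a Gaussian integral gives
\begin{equation}\label{gauss}
\E e^{-\|y\|^2/(2a^2)}=\Big(\frac{a^2}{a^2+\sigma^2}\Big)^{j/2}e^{-\|m\|^2/(2a^2+2\sigma^2)}\le e^{-\|m\|^2/(2a^2+2\sigma^2)} .
\end{equation}
Apply this, given $T$, with $y=1+\pi^Tu_2$, $a=\|\pi_1\|$ and $\sigma=\|\pi-\pi_1\|$. We obtain
\[
\E(e^{-\mu^2/2}\mid T)\le e^{-1/(2\|\pi\|^2)},
\]
which also holds when $\pi_1=0$.

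In our coordinates $T=[T_1,X_2]$, where $T_1\sim\mathcal N(M_1,(1-\|\rho\|^2)I)$ is independent of $X_2$. Furthermore,
\[
\frac1{\|\pi\|^2}=\frac1{\rho^T(T^TT)^{-1}\rho}=\frac{\|P^\perp_{X_2}T_1\|^2}{\|\rho\|^2}.
\]
Apply (\ref{gauss}) again, given $X_2$, with $y=P^\perp_{X_2}T_1$ and $a=\|\rho\|$. This time $a^2+\sigma^2=1$, and the claim follows. $\square$

\begin{claim}\label{heat}
For every $g>0$, $\Pb(G>g)\le\Pb(\chi_d^2(\ell_0)>g)$.
\end{claim}

We argue along the heat flow, as Borell did for Ehrhard's inequality \cite{Borell}, using a gradient bound of Hamilton's type \cite{Hamilton}. Matrix norms are Frobenius norms. The case $p=1$ is an equality, so let $p\ge2$.

For $\tau>0$ and $Y=[Y_1,Y_2]\in\R^{K\times p}$, let $S=Y_2+\sqrt\tau Z$, where $Z$ is a standard normal matrix. Define $\ell=\ell(\tau,Y)\ge0$ by
\[
e^{-\ell/(2\tau)}=\E\exp\big(-\|P_S^\perp Y_1\|^2/(2\tau)\big).
\]
Then $\ell(1,M)=\ell_0$. For fixed $S$, the function $\tau^{-d/2}\exp(-\|P_S^\perp Y_1\|^2/(2\tau))$ solves $\partial_\tau=\frac12\Delta$ in $Y_1$. The density of $S$ solves the same equation in $Y_2$. Integrating their product over $S$, we see that $\tau^{-d/2}e^{-\ell/(2\tau)}$ is a smooth solution in $Y$; the Gaussian density justifies differentiation under the integral. Taking logarithms gives
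\begin{equation}\label{pde}
\tfrac12\Delta\ell-\partial_\tau\ell=d-\frac{D}{4\tau},\qquad D=4\ell-\|\nabla\ell\|^2 .
\end{equation}

\textsc{The gradient}. Tilt the law of $S$ by the weight $\exp(-\|P_S^\perp Y_1\|^2/(2\tau))$. Write $\E_*$ for the tilted expectation and $H$ for the relative entropy of the tilted law with respect to the original. Then
\[
\ell=\E_*\|P_S^\perp Y_1\|^2+2\tau H,\qquad \nabla_{Y_1}\ell=2\E_*P_S^\perp Y_1,\qquad \nabla_{Y_2}\ell=-2\E_*(S-Y_2).
\]
For any matrix $\Lambda$, Jensen's inequality gives
\[
\E_*\langle\Lambda,S-Y_2\rangle\le H+\log\E e^{\langle\Lambda,S-Y_2\rangle}=H+\tau\|\Lambda\|^2/2 .
\]
Optimizing over $\Lambda$ yields $\|\E_*(S-Y_2)\|^2\le2\tau H$. Hence $\|\nabla\ell\|^2\le4\ell$, that is, $D\ge0$.

\textsc{The comparison}. Let $\Phi(\tau,\ell)=\Pb(\tau\chi_d^2(\ell/\tau)>g)$. It solves the radial heat equation $\Phi_\tau=2\ell\Phi_{\ell\ell}+d\Phi_\ell$. Also $\Phi=\E a_N$, where $N$ is Poisson with mean $\ell/(2\tau)$ and $a_j=\Pb(\tau\chi^2_{d+2j}>g)$. The $a_j$ increase, so
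\[
\Phi_{\ell\ell}+\frac{\Phi_\ell}{2\tau}=\frac{\E(a_{N+2}-a_{N+1})}{4\tau^2}\ge0 .
\]
Put $U(\tau,Y)=\Phi(\tau,\ell(\tau,Y))$. The chain rule and (\ref{pde}) give
\[
\tfrac12\Delta U-\partial_\tau U=-\frac D2\Big(\Phi_{\ell\ell}+\frac{\Phi_\ell}{2\tau}\Big)\le0 .
\]
Let $B_t$ be a standard $K\times p$ Brownian motion, and realize $X$ as $M+B_1$. By It\^o's formula, $U(1-t,M+B_t)$ is a bounded supermartingale on $0\le t<1$.

\textsc{The endpoint}. The matrix $[Y_1-P_S^\perp Y_1,S]$ has a unit null vector. Applying $Y$ to that vector shows that
\[
\lambda_{\min}(Y^TY)\le\|P_S^\perp Y_1\|^2+\tau\|Z\|^2 .
\]
For $0<\eta<1$ we therefore have $\|P_S^\perp Y_1\|^2\ge\eta\lambda_{\min}(Y^TY)-\eta\tau\|Z\|^2$. Inserting this in the definition of $\ell$ gives
\[
\ell(\tau,Y)\ge\eta\,\lambda_{\min}(Y^TY)+\tau K(p-1)\log(1-\eta).
\]
Thus $\liminf_{t\to1}\ell(1-t,M+B_t)\ge G$. On the event $G>g$, it follows that $U(1-t,M+B_t)\to1$. Fatou's lemma gives $\Pb(G>g)\le U(1,M)$, which is the claim. $\square$

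We now assemble the pretest. Put $\Psi(\mu)=\Pb(W_\mu>\kappa)$. This tends to $1$ as $\mu\to0$ and to $\Psi(\infty)=\alpha$ as $\mu\to\infty$. Define
\begin{align*}
\ell_r^-&=\sup\{\mu^2:\Psi(\mu)>r\},\\
\ell_r^+&=\inf\big\{\ell\ge0:\ \text{for some } a\ge0,\ \ \Psi(\mu)\le r+a(e^{-\mu^2/2}-e^{-\ell/2})\ \text{ for all }\mu\in(0,\infty]\big\}.
\end{align*}
Both numbers depend only on $r$, $\alpha$, $q$ and $d$.

Suppose $M$ is weak, and choose $\rho$ and $A$ that witness this. Then $\rho\ne0$, since $\rho=0$ gives $\mu=\infty$ and a rejection probability of at most $\alpha$. For any pair $(\ell,a)$ allowed in the definition of $\ell_r^+$, Theorem \ref{main} and Claim \ref{laplace} give
\[
r<\E\Psi(\mu)\le r+a(e^{-\ell_0/2}-e^{-\ell/2}).
\]
Hence $\ell_0\le\ell_r^+$. By Claim \ref{heat}, $G$ is stochastically at most $\chi_d^2(\ell_r^+)$.

Conversely, suppose $\Psi(\mu)>r$ for a fixed $\mu$. The matrices of Claim \ref{sharp} are then eventually weak, and along them $G$ tends to $\chi_d^2(\mu^2)$. This gives a lower bound on every valid threshold.

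Finally, for $0<\varepsilon<r-\alpha$ and all $\mu$, we have $\Psi(\mu)\le r-\varepsilon+\exp((\ell^-_{r-\varepsilon}-\mu^2)/2)$. This supplies an allowed pair with $\ell=\ell^-_{r-\varepsilon}+2\log(1/\varepsilon)$. Altogether we have the following result.

\begin{theorem}\label{pretest}
Fix a level $\alpha_0\in(0,1)$, and declare the instruments strong when $G$ exceeds the $1-\alpha_0$ quantile of $\chi^2_{K-p+1}(\ell_r^+)$. Every weak $M$ is then declared strong with probability at most $\alpha_0$. No threshold below the same quantile of $\chi^2_{K-p+1}(\ell_r^-)$ has this property, and
\[
\ell_r^-\le\ell_r^+\le\ell^-_{r-\varepsilon}+2\log(1/\varepsilon)\qquad(0<\varepsilon<r-\alpha).\qquad\square
\]
\end{theorem}

The threshold is therefore the best possible whenever $\ell_r^+=\ell_r^-$, which is a condition on a single curve. It is also asymptotically the best possible as $d\to\infty$. To see this, let $d/\mu\to t\in[0,\infty)$. Then (\ref{ref2}) shows that $W_\mu$ converges in law to $w+(z+t)^2$. Consequently $\ell_r^-/d^2\to t_r^{-2}$, where $\Pb(\chi_q^2(t_r^2)>\kappa)=r$. Since $t_r$ is continuous in $r$, the last display gives $\ell_r^+/\ell_r^-\to1$.

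\subsection{The Conditional $F$ Statistic}
It is tempting to test one coefficient with the $tF$ table evaluated at its own \textsc{conditional} $F$ statistic \cite{SW}. For $K=p=2$ and uncorrelated first-stage errors, this statistic is
\[
F_{1|2}=\frac{\|X_1-\widehat aX_2\|^2}{1+\widehat a^2},\qquad \widehat a=\frac{X_2^TX_1}{\|X_2\|^2}.
\]
By (\ref{strength}) it is at least $G$, so it would give shorter intervals. The theory in \cite{SW} assumes that the other regressor is strongly instrumented, and without that assumption the substitution fails.

\begin{claim}
With $F_{1|2}$ in place of $G$, the five percent $tF$ test of the first coefficient has size greater than $0.12$.
\end{claim}

Take $M_1=(L,0)^T$, $M_2=(m,0)^T$ with $m\neq0$, and $\rho=(0,\rho_2)^T$. Write $X_2=(y_1,y_2)^T$. Let $L\to\infty$ and $\rho_2\to1$, with a coupling as in Claim \ref{sharp}. Then $u\to X_2-M_2$ and $b\to(0,1)^T$, so $\widehat\sigma^2\to0$. The numerator $Q$ is the squared distance from $u$ to the span of $X_2$, and it tends to $m^2y_2^2/(y_1^2+y_2^2)>0$. Hence
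\[
t^2\to\infty,\qquad\text{while}\qquad F_{1|2}\to\frac{y_2^2(y_1^2+y_2^2)}{y_1^2}.
\]
The last limit exceeds $5$ when $|y_2|>1$ and $|y_1|<1/2$, and the $tF$ function is finite at $5$. As $m\to0$, the probability of this event tends to $\Pb(|z|>1)\,\Pb(|z|<1/2)>0.12$. $\square$

\subsection{An afterthought}
In ordinary regression, the extra variance of a saturated model is a cost. Here it is what protects the test against weakly instrumented nuisance regressors.

Three limitations should be kept in mind. First, the argument needs one vector $\rho$ common to all instruments, so we make no claim under general heteroskedasticity or clustering. Second, the numerical constants of the $tF$ table are those of \cite{LMMP}; we prove that their size carries over and have not recomputed them. Third, although Theorem \ref{main} is exact in every case, we have not shown that the pretest threshold of Theorem \ref{pretest} is the smallest possible for every $d$ and $r$.

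\end{document}
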